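# Dimension-Free Sample Sizes for Coherent Risk Measures Based on Exchangeable, Equal-Probability Factor Scenarios

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coherent risk measure can be built from $d$ independent risk factors by declaring each one "up," "down," "middle," or "unrestricted," with equally likely restrictions whose joint probability is fixed. The risk is the largest of $4^d$ conditional expected losses, and ranking-and-selection procedures simulate all of them. We show that, given a bound on the range or variance of the loss, a fixed-width confidence interval needs only a number of loss evaluations that is independent of $d$ and polynomial, of high degree, in the reciprocal of the width. The same holds for every subfamily of scenarios that is invariant under relabeling the factors. In contrast, for small widths and large $d$, selecting a nearly worst scenario takes order $d$ evaluations in the worst case, and so does estimation from independent replications. Examples show that the dimension-free bound fails if invariance is dropped, or if a scenario may use two different restriction probabilities.

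## CHAPTER 1. Introduction

The coherent risk measures of Artzner et al. (1999) assess a portfolio by its largest expected loss over a set of generalized scenarios. When scenarios are formed by combining stresses on individual risk factors, their number $k$ is exponential in the number of factors. Revaluing the portfolio is usually the expensive step of a simulation, so it matters how many revaluations a large scenario set requires.

Lesnevski (2006) obtains fixed-width confidence intervals for this maximum by screening with common random numbers. His procedures begin by simulating every scenario. Methods for unstructured systems must do likewise, whether they select the best (Even-Dar et al., 2006), test the extreme mean (Kaufmann et al., 2018), or exploit correlation (Saad et al., 2023). When likelihood ratios are known, one output can serve many scenarios (Feng and Staum, 2017; Beh and Morio, 2026). If the ratios and the loss are bounded, a Bonferroni bound then gives an interval of width $L$ from order $L^{-2}\log k$ evaluations.

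*For the scenarios of Lesnevski's options portfolio example, extended to any number of factors, we construct a procedure whose sample size does not depend on $k$ at all.* It uses the factor structure and requires a known bound on the loss or its variance. It needs no smoothness, sparsity, or symmetry of the loss. The sample size is a high power of $1/L$, so the result settles the dependence on $k$ without supplying a practical replacement for screening.

Lesnevski regards estimating the maximum as harder than selecting the best. For these scenarios the order is reversed: selection does require order $L^{-2}\log k$ evaluations when $L$ is small and the number of factors is large.

The closest earlier results come from property testing. The value of a dense constraint satisfaction problem of bounded arity can be estimated by optimizing over a subsample (Goldreich et al., 1998; Alon et al., 2003). De et al. (2019, 2020) estimate the best correlation with a function of $s$ variables, or a smooth function of $s$ Gaussian directions, at a cost that is free of the dimension but grows with $s$. In our problem, both the arity of the loss and the number of restricted factors are unbounded.

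We borrow the idea of optimizing over a subsample. We also borrow the random partition of coordinates, used by Fischer et al. (2004) and, for product states, by Bao et al. (2026). The new ingredients are a relaxation that forbids sparse random bundles of extreme events, and a way to examine many scenario sizes with the same evaluations.

Chapter 2 develops the procedure and Chapter 3 gives the lower bounds. Appendix A specifies the algorithm, and Appendix B contains the proofs.

### 1.1. Factor Scenarios

Let $Z=(Z_1,\dots,Z_d)$ have independent real coordinates under $\mathbf P$. Each factor can be stressed in $q$ *directions*. Direction $a$ for factor $j$ is described by a *score* $T_{ja}$, a known function of $Z_j$ with the standard exponential distribution. Fix $p\in(0,1)$ and let $\lambda=\log(1/p)$.

Disjoint sets $S_1,\dots,S_q$ of factors, of total *size* $s\ge1$, define the scenario

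$$A=\{T_{ja}>\lambda/s\ \text{ for all } a \text{ and all } j\in S_a\}.$$

The restrictions are equally likely and $\mathbf P(A)=p$. Size zero gives the sure event. The *full family* has $k=(q+1)^d$ scenarios.

The *type* of a scenario is $(|S_1|,\dots,|S_q|)$. A nonempty family $\mathcal A$ is *exchangeable* if it consists of all scenarios whose types belong to some set $\mathcal T$. The full family is exchangeable, and remains so under any limits on the numbers of stresses in each direction. The risk of a measurable loss $X=X(Z)$ is

$$\rho=\max_{A\in\mathcal A}\mathrm E[X\mid A].$$

In Lesnevski (2006, §1.2), the factors are standard normal, $d=4$, $q=3$, and $p=1/20$. With $U_j=\Phi(Z_j)$, the scores for up, down, and middle (a central interval) are $-\log(1-U_j)$, $-\log U_j$, and $-\log|2U_j-1|$.

A procedure may evaluate $X$ at points of its choice, and we count only these evaluations. Throughout, $C$ denotes a positive constant that depends only on $p$ and $q$ and may change between occurrences.

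## CHAPTER 2. A Procedure with Common Layers

### 2.1. Guaranteed Coverage

**Proposition 2.1.1.** *Let $\mathcal A$ be an exchangeable family on any number $d$ of factors, and let $0<L\le1$ and $0<\alpha\le1/2$. There is a procedure that makes at most*

$$C\,L^{-(6q+51)}\log(1/\alpha)$$

*evaluations and, for every loss with $|X|\le1$, returns an interval of width $L$ that contains $\rho$ with probability at least $1-\alpha$. All evaluation points are generated before any loss is observed.*

*If instead $\mathrm{Var}\,X\le\sigma^2$ for a known $\sigma\ge L$, the same coverage is attained with $C(\sigma/L)^{2(6q+51)}\log(1/\alpha)$ evaluations.*

A scenario forbids certain extreme events, namely small scores. We generate these events in sparse random bundles called *layers*, and recombine a bounded pool of layers across evaluations. We then optimize over which layers to forbid. A layer may involve arbitrarily many factors, so the main difficulty is to show that this optimization cannot do much better than a scenario in $\mathcal A$.

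Assume $|X|\le1$. Let $1/\epsilon$ be an integer, sufficiently large in terms of $p$ and $q$, and set

$$m=\epsilon^{-3},\qquad \ell=\epsilon^{-8},\qquad n=\epsilon^{-26}.$$

The sure event can be handled by a sample average, so we set it aside.

### 2.2. Blocks and Tasks

First round each type of size at least $m^3$. Keep the two leading base-$m$ digits of its size, obtaining $s=rm^i$ with $m\le r<m^2$ and $i\ge2$. Round its direction proportions, each by at most $1/m$, to a probability vector $\gamma$ with $m\gamma$ integral. Replace the type by $s\gamma$. This changes $\rho$ by at most $C/m$ (Lemma B.1.1), and from now on $\mathcal T$ and $\rho$ refer to the rounded family.

Assign the factors independently and uniformly to *blocks* $B_1,\dots,B_m$. An *allocation* is a nonnegative $m\times q$ matrix $\beta$ whose entries sum to one. It is *admissible for size $s$* if the numbers $s_{ba}=s\beta_{ba}$ are integers, their column sums form a type in $\mathcal T$, and their row sums $s_{b\cdot}$ satisfy

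$$\sum_b s_{b\cdot}(s_{b\cdot}-1)\le\epsilon^2s^2. \tag{2.1}$$

A *task* is a nonempty set $\mathcal S$ of sizes together with a set $\mathcal B$ of allocations admissible for each of them. We use the following tasks.

1. For each size $s<m^3$ occurring in $\mathcal T$, take $\mathcal S=\{s\}$ and all admissible allocations.
2. Group the remaining types into *classes* by $(r,\gamma)$. There are at most $G=m^2(m+1)^{q-1}$ classes. A class uses the single allocation $\beta_{ba}=\gamma_a/m$. At most one of its sizes exceeds $\epsilon^2d$, and that size gets its own task. Assign its other sizes independently and uniformly to $G\epsilon^{-5}$ *buckets*, and make each nonempty bucket a task.

There are at most $C\epsilon^{-6q-11}$ tasks. Giving every rounded size its own task would instead cost a factor of $\log d$.

### 2.3. Generating Factors from Layers

Fix a task. For $s\ge1$ let

$$t_s=\lambda/s,\qquad I_s=\big(\epsilon^2t_s,(1+\epsilon^2)t_s\big],\qquad c_s=\frac{t_s}{e^{t_s}-1}\ge c_1.$$

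Distinct sizes in a class differ by a factor of at least $m$, so their intervals $I_s$ are disjoint.

The *sites* of block $b$ are the pairs $v=(j,s)\in B_b\times\mathcal S$. A *layer* is a vector $\xi=(\xi_v)$ of independent Poisson counts with means $\pi_v=t_s/\ell$. Given layers $\xi^{b1},\dots,\xi^{b\ell}$, generate the block's factors as follows, using independent randomness throughout.

1. Choose a direction $a_b$ uniformly, and let $M=\sum_r\xi^{br}$.
2. At each site $v=(j,s)$, set $M'_v=M_v$ with probability $c_1/c_s$. Otherwise draw $M'_v$ afresh from the Poisson distribution with mean $t_s$.
3. For each $j\in B_b$, draw a unit-rate Poisson process on $(0,\infty)$, conditioned to meet $I_s$ for exactly those $s\in\mathcal S$ with $M'_{(j,s)}>0$. Draw $Z_j$ conditional on $T_{ja_b}$ being the first point of this process.

When all layers are independent with their Poisson laws, the processes in step 3 are, unconditionally, independent unit-rate processes. Hence $Z$ has law $\mathbf P$ and is independent of the directions.

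### 2.4. The Relaxed Maximum

More generally, let the layers be independent with arbitrary laws $\nu=(\nu_{br})$. For $\beta\in\mathcal B$, put $f_{ba}=\lambda\beta_{ba}/\ell$. A *rule* for position $(b,r)$ consists of functions $\psi^{br}_a\ge0$ of a layer satisfying

$$\sum_a\psi_a^{br}\le1,\qquad \mathrm E_{\nu_{br}}\psi_a^{br}=f_{ba}.$$

The number $\psi_a^{br}(\xi)$ is the extent to which $\xi$ is forbidden in direction $a$. Define

$$w_b=1-\frac q{c_1}\sum_{r=1}^{\ell}\big(\psi^{br}_{a_b}(\xi^{br})-f_{ba_b}\big),\qquad
\Omega=\sum_{b,r,a}\mathrm E_{\nu_{br}}\big[\psi_a^{br}(\xi)\mathbf 1\{\xi=0\}\big],$$

$$V(\nu)=\sup_{\beta\in\mathcal B,\ \psi}\Big\{\mathrm E_\nu\Big[X\prod_bw_b\Big]-\frac{\Omega}{\epsilon}\Big\}. \tag{2.2}$$

The penalty discourages rules that waste their budget on empty layers. For any $\nu$, the weights are independent, with mean one and $\mathrm{Var}\,w_b\le q\lambda c_1^{-2}\sum_a\beta_{ba}$. Therefore

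$$\sum_b\mathrm{Var}\,w_b\le C,\qquad \prod_b\mathrm Ew_b^2\le C. \tag{2.3}$$

Write $V$ for the value under the Poisson laws. For each position draw an independent *pool* of $n$ independent layers, and write $\widehat V$ for the value under the empirical laws of the pools.

**Proposition 2.4.1.** *With probability at least $1-C\epsilon$ over the blocks and buckets, the largest $V$ among the tasks is within $C\epsilon$ of $\rho$.*

**Proposition 2.4.2.** *For any fixed blocks and task, $\mathrm E|\widehat V-V|\le C\epsilon$.*

The problem defining $\widehat V$ has a number of variables independent of $d$, so its value can be estimated by ordinary sampling.

## CHAPTER 3. Limits on Further Improvement

In this chapter procedures may be randomized and fully sequential. A procedure must succeed with probability at least $0.9$ for every loss with $|X|\le1$. Its *cost* is the supremum, over these losses, of its expected number of evaluations.

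### 3.1. Selection and Independent Replications

A procedure uses *independent replications* if, at each step, it chooses a scenario $A$ and observes a fresh draw $Z\sim\mathbf P(\cdot\mid A)$ together with $X(Z)$. It may reuse that observation for any scenario.

**Proposition 3.1.1.** *There are $L_0,C_0>0$, depending only on $p$ and $q$, with the following property. For the full family, $L\le L_0$, and $d\ge C_0L^{-2}$, the least cost of each problem below lies between $d/(CL^2)$ and $Cd/L^2$:*

*(a) selecting a scenario $A$ with $\mathrm E[X\mid A]\ge\rho-L$, using arbitrary evaluations;*

*(b) covering $\rho$ by an interval of width $L$, using independent replications.*

Thus a procedure can avoid the Bonferroni factor $\log k$ only if it goes beyond independent replications and does not identify a nearly worst scenario. The proof embeds a planted partition in the loss. Part (a) parallels the maximum-cut bound of Garg et al. (2026), and part (b) uses a second-moment argument as in Mossel et al. (2015).

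### 3.2. Necessity of the Assumptions

Removing scenarios can make estimation harder. So can a slight relaxation of Lesnevski's convention that restrictions are equally likely.

**Proposition 3.2.1.** *For all sufficiently large $d$, the following hold.*

*(a) For some subfamily of the full family, every interval procedure of width $L<\lambda p/10$ has cost at least $d/C$.*

*(b) Suppose the restrictions in a scenario may have two different probabilities, still with joint probability $p$. For some family of such scenarios that is invariant under relabeling the factors, every interval procedure of width $L<1-p^{1/4}$ has cost at least $(\log\log d)/C$.*

### 3.3. Conclusions

For exchangeable, equal-probability factor scenarios and bounded losses, the number of scenarios need not enter the sample size. Neither condition on the family can simply be dropped.

We have not determined the best exponent of $1/L$. For the related problem of estimating a dense maximum cut, He (2026) proves a cubic lower bound. Our bound also concerns evaluations only: exhaustive maximization over the rules takes time exponential in a power of $1/L$.

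## APPENDIX A. Algorithm

The constants $C$ below are chosen sufficiently large.

(1) PARAMETERS: Set $1/\epsilon=\lceil C/L\rceil$. Round the types, draw the blocks and buckets, and form the tasks.

(2) POOLS: For each task, draw the pools. A *candidate* is an allocation in $\mathcal B$ together with, at each position, a vertex of the polytope of rules on that position's pool.

(3) SIMULATION: For each task, make $Cm\ell n$ batches of $C\epsilon^{-2}$ evaluations. For each evaluation, independently pick one layer uniformly from each pool and generate $Z$ as in Section 2.3.

(4) MAXIMIZATION: For each candidate, take the median of the batch averages of $X\prod_bw_b$ and subtract the known penalty $\Omega/\epsilon$. Maximize over the task's candidates.

(5) COMBINING TASKS: Repeat steps 2–4 independently $C\log(1/\epsilon)$ times, and take the median result for each task. Take the maximum over tasks. If the sure event belongs to $\mathcal A$, include in this maximum the average loss over $C\epsilon^{-2}$ draws from $\mathbf P$.

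(6) CONFIDENCE INTERVAL: Repeat steps 1–5 independently $C\log(1/\alpha)$ times. Report the interval of width $L$ centered at the median result.

## APPENDIX B. Proofs

Unless marked otherwise, norms and inner products are those of $L^2$.

### B.1. Preliminary Lemmas

**Lemma B.1.1.** *Rounding the types changes $\rho$ by at most $C/m$.*

**Proof.** A type and its rounding, of sizes $s$ and $s'$ in either order, are at $\ell_1$ distance at most $\delta\min(s,s')$, where $\delta=C/m$. Given a scenario $A$ of the first type, obtain $A'$ of the second by deleting surplus restrictions and then adding missing ones. A union bound over the retained and added restrictions gives

$$\mathbf P(A\setminus A')\le\min(s,s')\,|\lambda/s-\lambda/s'|+\delta\lambda\le2\delta\lambda.$$

Both events have probability $p$, so their conditional expected losses differ by at most $4\delta\lambda/p$. □

**Lemma B.1.2.** *Let $g_b,g'_b$ be centered functions of the $b$th of several disjoint groups of factors. If $\sum_b\|g_b\|^2$ and $\sum_b\|g'_b\|^2$ are at most $\Lambda$, then*

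$$\Big\|\prod_b(1+g_b)-\prod_b(1+g'_b)\Big\|^2\le(1+\Lambda)e^\Lambda\sum_b\|g_b-g_b'\|^2.$$

**Proof.** Let $h_b=g_b-g'_b$ and $g_b^\theta=g_b'+\theta h_b$ for $0\le\theta\le1$. The derivative of $\prod_b(1+g_b^\theta)$ is $\sum_bh_b\prod_{b'\ne b}(1+g_{b'}^\theta)$. By independence, its squared norm is at most

$$e^\Lambda\Big(\sum_b\|h_b\|^2+\Big(\sum_b|\langle h_b,g_b^\theta\rangle|\Big)^2\Big).$$

Apply Cauchy–Schwarz and integrate over $\theta$. □

For a site $v=(j,s)$, define

$$\phi_{va}=e^{t_s}\mathbf 1\{T_{ja}>\sup I_s\}-\mathbf 1\{T_{ja}>\inf I_s\}.$$

This function is centered, and $\|\phi_{va}\|^2\le e^{t_s}-1\le Ct_s$. For fixed $a$ and sizes with disjoint intervals, the $\phi_{va}$ are orthogonal. Across factors this follows from independence. Within a factor, the function for the earlier interval is constant on the support of the other.

The next two lemmas concern one block with Poisson layers. For a square-integrable function $\psi$ of a layer, let

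$$\mathcal L_a\psi=-\frac{\ell}{c_1}\mathrm E\big[\psi(\xi^{b1})-\mathrm E\psi\ \big|\ Z_{B_b},\,a_b=a\big],\qquad x_v=\mathrm E\psi(\xi+\mathbf 1_v)-\mathrm E\psi(\xi),$$

where $\mathbf 1_v$ is the unit vector at $v$. The identity $\mathrm E[\xi_v\psi(\xi)]=\pi_v\mathrm E\psi(\xi+\mathbf 1_v)$ gives $\mathrm{Cov}(\psi,\xi_v)=\pi_vx_v$.

**Lemma B.1.3.** *We have*

$$\mathcal L_a\xi_v=\phi_{va},\qquad \|\mathcal L_a\psi\|^2\le C\ell\|\psi\|^2,\qquad \Big\|\mathcal L_a\psi-\sum_vx_v\phi_{va}\Big\|^2\le C\|\psi\|^2.$$

**Proof.** First,

$$\mathrm E[\xi_v-\pi_v\mid M]=\frac{M_v-t_s}{\ell},\qquad \mathrm E[M_v-t_s\mid M']=\frac{c_1}{c_s}(M'_v-t_s).$$

The mean of $M'_v-t_s$ is $c_s$ given $M'_v>0$, and $-t_s$ given $M'_v=0$. The interval $I_s$ is occupied if the first point lies in it, and empty if the first point lies beyond it. If the first point precedes it, its occupancy has the unconditional law. Hence $\mathrm E[M'_v-t_s\mid Z_{B_b},a_b=a]=-c_s\phi_{va}$, which proves the identity.

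The Charlier polynomials, defined by

$$\prod_v(1+z_v)^{\xi_v}e^{-z_v\pi_v}=\sum_{\mathbf i}\frac{z^{\mathbf i}}{\mathbf i!}Q_{\mathbf i}(\xi;\pi),$$

form an orthogonal basis with squared norms $\mathbf i!\,\pi^{\mathbf i}$. Given $M$, the $\xi_v$ are independent binomial $(M_v,1/\ell)$ variables. The generating function therefore gives

$$\mathrm E[Q_{\mathbf i}(\xi;\pi)\mid M]=\ell^{-|\mathbf i|}Q_{\mathbf i}(M;\ell\pi).$$

Thus conditioning on $M$ preserves orthogonality of the basis and multiplies squared norms in degree $i$ by $\ell^{-i}$. Passing from $M$ to $Z_{B_b}$ cannot increase norms. The degree-one part of $\psi$ is $\sum_vx_v(\xi_v-\pi_v)$, and both inequalities follow. □

The key lemma says that the linear effect of forbidding a rare set of layers is close to that of forbidding individual sites with the same budget.

**Lemma B.1.4.** *If $0\le\psi\le1$ and $\mathrm E\psi=f$, there are numbers $0\le y_v\le(x_v)_+$ such that*

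$$\sum_v\pi_v(x_v-y_v)^2\le3f^{5/4},$$

$$f-\mathrm E[\psi\mathbf 1\{\xi=0\}]-f\sum_v\pi_v\ \le\ \sum_v\pi_vy_v\ \le\ f. \tag{B.1}$$

**Proof.** Assume $f>0$. Let $y_v=(x_v-\kappa)_+$, where $\kappa\ge0$ is the least number for which $\sum\pi_vy_v\le f$. If $\kappa>0$, this sum equals $f$. If $\kappa=0$, it is at least

$$\sum_v\pi_vx_v=\mathrm E\Big[\psi\sum_v\xi_v\Big]-f\sum_v\pi_v.$$

In both cases (B.1) holds.

Let $z_v=x_v-y_v=\min(x_v,\kappa)$, $\zeta=\sum\pi_vz_v^2$, and $Y=\sum z_v(\xi_v-\pi_v)$. Bessel's inequality gives $\zeta\le\sum\pi_vx_v^2\le f$. Since $z_v=\kappa$ whenever $y_v>0$, for every $\delta>0$ we have

$$\zeta+\kappa f=\sum_v\pi_vz_vx_v=\mathrm E[\psi Y]\le(\kappa+\delta)f+\mathrm E(Y-\kappa-\delta)_+.$$

Realize $Y$ as the value at time one of a compensated compound Poisson process. Its variance rate is $\zeta$ and its jumps are at most $\kappa$. By Doob's inequality, it passes above $\delta/2$ by time one with probability at most $4\zeta/\delta^2$. At first passage it is at most $\delta/2+\kappa$. The remaining increment $Y'$ has conditional second moment at most $\zeta$, and $(Y'-\delta/2)_+\le Y'^2/(2\delta)$. Hence

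$$\mathrm E(Y-\kappa-\delta)_+\le2\zeta^2/\delta^3.$$

It follows that $\zeta\le\delta f+2f^2/\delta^3$. Take $\delta=f^{1/4}$. □

Let $\beta$ be admissible for $s$. A *partial scenario* $S$ consists of disjoint sets $S_a$ with $|S_a\cap B_b|\le s\beta_{ba}$. Its *deficit* is $\Delta=s-\sum_a|S_a|$. A *completion* adds $\Delta$ factors to obtain the type prescribed by $s\beta$. Put

$$F_S=\prod_b\Big(1+\sum_a\sum_{j\in S_a\cap B_b}\phi_{(j,s)a}\Big).$$

**Lemma B.1.5.** *Every completion $A$ satisfies*

$$|\langle X,F_S\rangle-\mathrm E[X\mid A]|\le C\epsilon+C\sqrt{\Delta/s}.$$

*If $s\le\epsilon^2d$, then $\langle X,F_S\rangle\le\rho+C\epsilon$, whatever the deficit.*

**Proof.** Expand $\prod_a\prod_{j\in S_a}(1+\phi_{(j,s)a})$ into orthogonal terms. The terms missing from $F_S$ contain two factors from one block. By (2.1), their total squared norm is at most $\epsilon^2s^2(C/s)^2(1+C/s)^s\le C\epsilon^2$.

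Also, $\|1+\phi_{(j,s)a}-e^{t_s}\mathbf 1\{T_{ja}>t_s\}\|^2\le C\epsilon^2/s$. Lemma B.1.2 therefore gives $\|F_S-D_S\|\le C\epsilon$, where

$$D_S=\prod_a\prod_{j\in S_a}e^{t_s}\mathbf 1\{T_{ja}>t_s\},\qquad \|D_S\|^2\le e^\lambda.$$

The density of $\mathbf P(\cdot\mid A)$ is $D_SD'$, where $D'$ is independent of $D_S$, has mean one, and has variance $e^{\lambda\Delta/s}-1$. This proves the first claim.

If $s\le\epsilon^2d$, there are $\epsilon^{-2}-1$ completions whose added factors are pairwise disjoint. Their multipliers $D'$ are independent, so the average of their densities is within $C\epsilon$ of $D_S$. Each completion has expected loss at most $\rho$. □

### B.2. Validity of the Relaxation

**Proof of Proposition 2.4.1.**

*Step 1: at most one size matters in each task.* Write the Hoeffding decomposition as $X=\sum_UX_U$, and let $\mathrm E_j$ integrate out $Z_j$. For $v=(j,s)$, define

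$$\iota_{va}=\sum_{U\ni j}\frac{\|\mathrm E_j[\phi_{va}X_U]\|^2}{|U|\,\|\phi_{va}\|^2},\qquad \iota_s=\sum_{j,a}\iota_{(j,s)a}.$$

The weights $1/|U|$ are those of the Shapley effects (Owen, 2014). By Bessel's inequality, the sum of $\iota_s$ over a class is at most

$$q\sum_j\sum_{U\ni j}\|X_U\|^2/|U|=q\,\mathrm{Var}X\le q.$$

In each task let $s^*$ maximize $\iota_s$. Then $(\sum_{s\ne s^*}\iota_s)^2\le\sum_{s\ne s'}\iota_s\iota_{s'}$, with both sums taken within the task. Summed over all buckets, the right side has expectation at most $Gq^2/(G\epsilon^{-5})$. By Markov's inequality, with probability at least $1-q^2\epsilon$, every task satisfies

$$\sum_{s\in\mathcal S\setminus\{s^*\}}\iota_s\le\epsilon^2. \tag{B.2}$$

Steps 2–4 show that (B.2) implies $V\le\rho+C\epsilon$, for any blocks.

*Step 2: from layers to sites.* Fix $\beta$ and the rules. We have $\mathrm E[X\prod w_b]=\langle X,\prod D_b\rangle$, where $D_b=\mathrm E[w_b\mid Z_{B_b}]$. The layers enter symmetrically and $a_b$ is independent of $Z_{B_b}$, so

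$$D_b=1+\sum_a\mathcal L_a\bar\psi_a^b,\qquad \bar\psi_a^b=\frac1\ell\sum_r\psi_a^{br}.$$

Apply Lemma B.1.4 to each $\bar\psi_a^b$, obtaining numbers $y_{va}$. They satisfy

$$\sum_ay_{va}\le\sum_a\mathrm E\bar\psi_a^b(\xi+\mathbf 1_v)\le1.$$

Summing over all blocks, (B.1) gives

$$\sum_{v,a}y_{va}^2\|\phi_{va}\|^2\le C\ell\sum_{v,a}\pi_vy_{va}\le C. \tag{B.3}$$

Let $g_b=\sum_{v,a}y_{va}\phi_{va}$, with $v$ ranging over the sites of block $b$. Lemmas B.1.3 and B.1.4, with orthogonality in each direction, give

$$\sum_b\|D_b-1-g_b\|^2\le C\sum_{b,a}\big(f_{ba}+\ell f_{ba}^{5/4}\big)\le C\ell^{-1/4}=C\epsilon^2.$$

By (2.3), (B.3), and Lemma B.1.2, replacing $\prod D_b$ by $\prod(1+g_b)$ changes the inner product with $X$ by at most $C\epsilon$.

*Step 3: removing the other sizes.* Write $g_b=g_b^*+h_b$, where $g_b^*$ contains the terms of size $s^*$. For $0\le\theta\le1$,

$$\frac{d}{d\theta}\Big\langle X,\prod_b(1+g_b^*+\theta h_b)\Big\rangle=\sum_{v=(j,s),\,s\ne s^*}\ \sum_a y_{va}\langle X,\phi_{va}\Pi^j\rangle,$$

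where $\Pi^j$ is the product over the blocks not containing $j$.

Each nonzero Hoeffding component of $\Pi^j$ is a product of single-factor parts of the functions $g_b^*+\theta h_b$. By (B.3), these parts have total squared norm at most a constant $\Lambda$. Thus

$$\sum_U(|U|+1)\|\Pi_U^j\|^2\le\sum_{i\ge0}(i+1)\Lambda^i/i!\le C.$$

Cauchy–Schwarz now gives

$$|\langle X,\phi_{va}\Pi^j\rangle|=\Big|\sum_{U\ni j}\big\langle\mathrm E_j[\phi_{va}X_U],\Pi^j_{U\setminus\{j\}}\big\rangle\Big|\le C\|\phi_{va}\|\sqrt{\iota_{va}}.$$

A second application, using (B.2) and (B.3), bounds the derivative by $C\epsilon$. We may therefore replace every $g_b$ by $g_b^*$ at total cost $C\epsilon$.

*Step 4: from sites to scenarios.* Put $s=s^*$. In block $b$, the nonnegative numbers $y_{(j,s)a}$ satisfy

$$\sum_ay_{(j,s)a}\le1,\qquad \sum_{j\in B_b}y_{(j,s)a}\le s\beta_{ba}.$$

These are bipartite matching constraints with integer capacities, so their polytope has integral vertices. Express each block's vector as an average of vertices, and choose the vertices independently across blocks. This gives a random partial scenario $S$ with $\prod_b(1+g_b^*)=\mathrm E_SF_S$.

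If $s\le\epsilon^2d$, Lemma B.1.5 bounds its inner product with $X$ by $\rho+C\epsilon$.

Otherwise $\mathcal S=\{s\}$ and $\sum_v\pi_v\le d\lambda/(s\ell)\le\lambda\epsilon^6$. The lower bound in (B.1) gives

$$\frac{\mathrm E_S\Delta}{s}=1-\frac\ell\lambda\sum_{v,a}\pi_vy_{va}\le\frac\Omega\lambda+\lambda\epsilon^6.$$

By Lemma B.1.5 and Jensen's inequality, the inner product is at most $\rho+C\epsilon+C\sqrt\Omega$, and hence at most $\rho+C\epsilon+\Omega/\epsilon$. In both cases $V\le\rho+C\epsilon$.

*Step 5: a worst scenario nearly fits an allocation.* Fix a worst scenario $A$, of size $s$, before drawing the blocks, and consider a task containing its type.

If $s<m^3$, use its actual counts by block and direction. The left side of (2.1) has mean at most $s^2/m$, so this allocation is admissible with probability at least $1-\epsilon$.

If $s\ge m^3$, the counts are binomial with means $s\beta_{ba}$. Discard any restrictions in excess of these means. The resulting deficit satisfies

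$$\mathrm E\Delta\le\sum_{b,a}\sqrt{s\beta_{ba}}\le\sqrt{qms}\le\sqrt q\,\epsilon^3s.$$

In either case, with probability at least $1-C\epsilon$, $A$ completes a partial scenario $S$ with $\Delta\le\epsilon^2s$ for some $\beta\in\mathcal B$.

*Step 6: rules that imitate it.* In block $b$, let

$$H_a=\sum_{j\in S_a\cap B_b}\xi_{(j,s)},\qquad H=\sum_aH_a,\qquad f_b=\sum_af_{ba}\le1.$$

Set $u_{ba}=f_{ba}-\mathrm E[H_a\mathbf 1\{H=1\}]\ge0$. At every position of the block use

$$\psi_a=H_a\mathbf 1\{H=1\}+u_{ba}\frac{\mathbf 1\{H\ne1\}}{\Pr(H\ne1)}.$$

This is a rule, because $\sum_au_{ba}=f_b-\Pr(H=1)\le\Pr(H\ne1)$. Since $\mathrm E[H^2\mathbf 1\{H\ge2\}]\le2\mathrm E[H(H-1)]\le2f_b^2$, we have

$$\ell\sum_{b,a}u_{ba}\le\frac{\lambda\Delta}s+\frac C\ell\le C\epsilon^2,\qquad \|\psi_a-H_a\|^2\le2u_{ba}+4f_b^2.$$

The first bound implies $\Omega\le C\epsilon^2$. By Lemma B.1.3, $F_S=\prod_b(1+\sum_a\mathcal L_aH_a)$ and

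$$\sum_b\Big\|\sum_a\mathcal L_a(\psi_a-H_a)\Big\|^2\le C\epsilon^2.$$

Lemmas B.1.2 and B.1.5 now give $V\ge\mathrm E[X\mid A]-C\epsilon=\rho-C\epsilon$. □

### B.3. Validity of the Procedure

**Proof of Proposition 2.4.2.** Replace the $m\ell$ Poisson laws by empirical laws one at a time. Consider position $(b,r)$, and condition on the pools already substituted. Fix $\beta$ and the rules at all other positions. Their feasibility is unaffected by this replacement.

Let $\mathcal H$ be the $L^2$ space of the other layers and all directions. Let $K(\xi)\in\mathcal H$ be the conditional mean of $X$ given these variables when $\xi^{br}=\xi$. It does not depend on $\beta$ or the rules, and $\|K(\xi)\|\le1$.

Write $w_b=w_b^--(q/c_1)\psi_{a_b}(\xi)$, where $w_b^-$ does not involve this position's rule or layer. With $W=\prod_{b'\ne b}w_{b'}$, set

$$\omega_0=Ww_b^-,\qquad \omega_a=\omega_0-(q/c_1)W\mathbf 1\{a_b=a\}.$$

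The variance bound behind (2.3) gives $\|\omega_a\|\le C$ for $0\le a\le q$.

Put $\psi_0=1-\sum_{a\ge1}\psi_a$ and $f_{b0}=1-\sum_{a\ge1}f_{ba}$. Apart from a term unaffected by the replacement, the objective is $\mathrm E\sum_{a=0}^q\psi_aR_a$, where

$$R_a(\xi)=\langle K(\xi),\omega_a\rangle-\epsilon^{-1}\mathbf 1\{\xi=0,\ a\ge1\},\qquad |R_a|\le B:=C/\epsilon.$$

Maximizing over this position's rule is a transportation problem. By duality its value is

$$\inf_{\kappa\in\mathbb R^{q+1}}\Big\{\sum_af_{ba}\kappa_a+\mathrm E\max_a(R_a-\kappa_a)\Big\}.$$

We may restrict $\kappa$ to $[0,2B]^{q+1}$: shift its least coordinate to zero and cap the others at $2B$. Writing $\widehat{\mathrm E}$ for the pool average, the replacement therefore changes the value of (2.2) by at most

$$\sup_{\|\omega_a\|\le C,\ \kappa\in[0,2B]^{q+1}}\Big|(\widehat{\mathrm E}-\mathrm E)\max_a(R_a-\kappa_a)\Big|. \tag{B.4}$$

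By symmetrization, the mean of (B.4) is at most twice the Rademacher average of this class. For independent signs $\eta_i$, we have $\mathrm E\|n^{-1}\sum_i\eta_iK(\xi_i)\|\le n^{-1/2}$. So each class $\{R_a-\kappa_a\}$ has Rademacher average at most $C/(\epsilon\sqrt n)$.

The contraction principle says that composition with a 1-Lipschitz function vanishing at zero at most doubles a Rademacher average (Ledoux and Talagrand, 1991, Thm. 4.12). Apply it $q$ times through $\max(u,v)=(u+v+|u-v|)/2$. The mean of (B.4) is then at most $C/(\epsilon\sqrt n)$. Summing over positions gives $Cm\ell/(\epsilon\sqrt n)=C\epsilon$. □

**Proof of Proposition 2.1.1.** The objective is affine in each position's rule, so a candidate attains $\widehat V$. Each polytope of rules has at most $(q+1)n$ inequality constraints, and therefore at most $2^{(q+1)n}$ vertices. Since $|\mathcal B|\le(m^3+1)^{qm}$, there are at most $e^{Cm\ell n}$ candidates.

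Given the pools, (2.3) and Chebyshev's inequality put each batch average within $\epsilon$ of its mean with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians in step 4 are within $\epsilon$ with probability at least $0.9$. With Proposition 2.4.2 and Markov's inequality, step 4 estimates $V$ within $C\epsilon$ with probability at least $0.8$.

The repetitions in step 5 make this accuracy hold for all tasks with probability at least $0.9$. The average for the sure event is within $\epsilon$ with probability at least $0.9$. By Proposition 2.4.1 and Lemma B.1.1, step 5 estimates the original $\rho$ within $C\epsilon\le L/2$ with probability at least $2/3$. Step 6 raises this probability to $1-\alpha$. The number of evaluations is at most

$$C\epsilon^{-6q-11}\cdot\epsilon^{-39}\log(1/\epsilon)\log(1/\alpha)\le CL^{-(6q+51)}\log(1/\alpha).$$

Under the variance bound, let $\tilde\mu$ be the median loss over $C\log(2/\alpha)$ independent draws from $\mathbf P$. With probability at least $1-\alpha/2$, we have $|\tilde\mu-\mathrm EX|\le2\sigma$, so $\mathrm E(X-\tilde\mu)^2\le5\sigma^2$. Clipping $X-\tilde\mu$ at $\pm B$, with $B=5\sigma^2/(pL)$, then changes each conditional mean by at most $5\sigma^2/(4Bp)=L/4$.

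Apply the bounded case to the clipped loss divided by $B$, with width $L/(2B)$ and error $\alpha/2$. Undo the scaling and centering, and widen the interval by $L/4$ on each side. □

### B.4. The Lower Bounds

A procedure of cost $N$ can be stopped after $20N$ evaluations while retaining success probability $0.85$. We use this truncation below. Let

$$s=\lfloor d/2\rfloor,\qquad \tau=1-e^{-\lambda/s},\qquad J=\{j:T_{j1}\le\lambda/s\}.$$

**Proof of Proposition 3.1.1.** By Hoeffding's inequality, $Cd/L^2$ independent draws from $\mathbf P$ estimate all the means $\mathrm E[X\mathbf 1_A]/\mathbf P(A)$ within $L/2$ with probability at least $0.9$. This proves both upper bounds.

Given signs $y_{ij}$ for $i<j$, let $X=y_{ij}$ if $J=\{i,j\}$, and $X=0$ if $|J|\ne2$. Under a law $\mathbf Q_\theta$, draw $\sigma$ uniformly from $\{\pm1\}^d$, and then draw the $y_{ij}$ independently with means $\theta\sigma_i\sigma_j$. Put

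$$\mu_A(\sigma)=\sum_{i<j}\mathbf P(J=\{i,j\}\mid A)\,\sigma_i\sigma_j.$$

Each coefficient is at most $\tau^2/p\le C/d^2$. By Hoeffding's inequality and a union bound, with probability at least $0.99$,

$$|\mathrm E[X\mid A]-\theta\mu_A(\sigma)|\le C/\sqrt d\le L\quad\text{for all }A. \tag{B.5}$$

Restrict, in direction 1, a set of $s$ factors containing a smallest sign class of $\sigma$. The remaining factors all have the same sign, so for this scenario

$$\mu_A(\sigma)=\Pr\{\mathrm{Bin}(d-s,\tau)=2\}\ge c_0,$$

where $c_0>0$ depends only on $p$. Take $\theta=6L/c_0\le1$. On (B.5), $\rho\ge5L$ under $\mathbf Q_\theta$, whereas $\rho\le L$ under $\mathbf Q_0$.

(a) Under $\mathbf Q_\theta$, the selected scenario $\widehat A$ satisfies $\mu_{\widehat A}(\sigma)\ge c_0/2$ with probability at least $0.84$. Under $\mathbf Q_0$, it is independent of $\sigma$.

A polynomial $g$ of degree two in uniform signs satisfies $\Pr(|g|\ge u\|g\|)\le e^{-u/e}$ for $u\ge2e$ (O'Donnell, 2014, Thm. 9.23). Since $\|\mu_A\|\le C/d$, the same event has probability at most $e^{-d/C}$ under $\mathbf Q_0$.

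Each evaluation reveals at most one new sign, which contributes at most $\theta^2$ to the relative entropy between the joint laws of $\sigma$ and the transcript. Data processing gives

$$20N\theta^2\ge0.84\,d/C-\log2,$$

which proves (a).

(b) Simulate the replications by rejection from $\mathbf P$, stopping after $N'=\lceil20N/p\rceil$ draws. This yields a test of $\mathbf Q_0$ against $\mathbf Q_\theta$ with both errors at most $0.16$. The two laws of the $N'$ observations are therefore at total variation distance at least $0.68$.

Let $\mathcal E$ be the set of distinct pairs that occur as $J$. Squaring the likelihood ratio gives

$$1+\chi^2=\mathrm E\prod_{ij\in\mathcal E}(1+\theta^2\omega_i\omega_j),$$

where $\omega$ is a uniform sign vector independent of $\mathcal E$. Every monomial in $\omega$ has nonnegative mean, and $\Pr(F\subseteq\mathcal E)\le(N'\tau^2)^{|F|}$ for each set $F$ of pairs. Put $u=\theta^2N'\tau^2$. If $ud\le1/2$, then

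$$1+\chi^2\le\mathrm E\prod_{i<j}(1+u\omega_i\omega_j)\le\mathrm E\,e^{u(\sum_i\omega_i)^2/2}\le(1-ud)^{-1/2}\le\sqrt2.$$

The total variation distance would be at most $\sqrt{\chi^2}/2<0.33$, a contradiction. Hence $ud>1/2$, and $N\ge d/(CL^2)$. □

**Proof of Proposition 3.2.1.** (a) We use the dual-distance argument of Ben-Sasson et al. (2005). For large $s$, the Gilbert–Varshamov bound provides a binary linear code of length $s$, dimension at least $s/2$, and distance greater than $s/10$. Its dual $\mathcal C\subseteq\{\pm1\}^s$ has at most $2^{s/2}$ words. Any $\lfloor s/10\rfloor$ coordinates of a uniform word of $\mathcal C$ are independent uniform signs.

For $w\in\mathcal C$, let $A_w$ restrict factor $2i$ when $w_i=1$ and factor $2i-1$ otherwise, always in direction 1. These scenarios form the family. Given $y\in\{\pm1\}^s$, let $X=y_i$ when $J\cap\{1,\dots,2s\}=\{2i-1\}$, let $X=-y_i$ when this set is $\{2i\}$, and let $X=0$ otherwise. Then

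$$\mathrm E[X\mid A_w]=\frac{\kappa}{s}\sum_iw_iy_i,\qquad \kappa=s\tau(1-\tau)^{s-1}\ge\lambda p.$$

If $y\in\mathcal C$, then $\rho=\kappa$. If $y$ is uniform on $\{\pm1\}^s$, then $\rho\le0.9\kappa$ except with probability at most $2^{s/2}e^{-0.405s}=o(1)$. A covering interval of width less than $\lambda p/10$ distinguishes these values.

Each evaluation reveals at most one coordinate of $y$. Transcripts of at most $s/10$ evaluations therefore have the same law for a uniform codeword and a uniform word. Thus $20N>s/10$.

(b) Let $K=2^h$ be the largest power of two with $2\cdot4^{2K}\le d$. Then $h\ge\log_2\log d-C$. Fix disjoint sets $S_1,\dots,S_{2K}$ of factors with $|S_i|=4^i$. For a nonempty set $S$, let

$$E(S)=\{T_{j1}>\lambda/(2|S|)\text{ for all }j\in S\}.$$

Identify each of $\{1,\dots,K\}$ and $\{K+1,\dots,2K\}$ with $\{0,1\}^h$. The family consists of all events $E(S)\cap E(S')$ for disjoint sets with $|S|=4^i$ and $|S'|=4^{i'}$, where $i\le K<i'$ have odd inner product. Each event has probability $p$, and the family is invariant under relabeling.

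For $u\le K<u'$, let $X$ be the indicator of $E(S_u)\cap E(S_{u'})$. If $u$ and $u'$ have odd inner product, then $\rho=1$.

Otherwise, given any scenario $A$ with indices $(i,i')$, choose $w\in\{u,u'\}\setminus\{i,i'\}$. Let $\vartheta_j$ be the threshold that $A$ places on $T_{j1}$, or zero if factor $j$ is unrestricted. Distinct sizes differ by a factor of at least four, so each of the two groups restricted by $A$ contributes at most $\lambda/8$ to

$$\sum_{j\in S_w}\min\{\vartheta_j,\lambda/(2|S_w|)\}.$$

By memorylessness, $\mathbf P(E(S_w)\mid A)\le e^{-\lambda/2+\lambda/4}$. Hence $\rho\le p^{1/4}$.

An interval of width less than $1-p^{1/4}$ therefore determines the inner product modulo two. Each value of $X$ is the product of a bit determined by $u$ and a bit determined by $u'$. Two parties holding $u$ and $u'$ can thus run the truncated procedure with shared randomness and at most $40N$ bits of communication. Any such protocol for the inner product of $h$-bit strings, with error at most $1/3$, needs a number of bits at least proportional to $h$ (Chor and Goldreich, 1988). Therefore $N\ge(\log\log d)/C$. □
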